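\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\ff{\varphi}
\def\al{\alpha}
\def\bt{\beta}
\def\ga{\gamma}
\def\e{\varepsilon}
\def\dist{\operatorname{dist}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{On the rate of convergence of the Pure Greedy Algorithm for compact dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Orthogonal Greedy Algorithm (OGA) is known to converge faster when the dictionary is sufficiently compact. We determine how much compactness the Pure Greedy Algorithm (PGA) needs in order to improve. Its worst-case exponent $0.182\ldots$ over all dictionaries is already its worst-case exponent over infinitely smooth curves with exponentially decaying Kolmogorov widths, for which the OGA converges exponentially. Exponential decay is the borderline: if the widths decay faster than every exponential, the PGA has the rate $m^{-1/2+o(1)}$. In $\R^d$ the worst error after $m$ iterations is $m^{-1/2+o(1)}$ if and only if $d=o(\ln m)$, and it has the infinite-dimensional exponent if and only if $d/\ln m\to\infty$. We also obtain the corresponding results for bounds by the product of the norm and the $A_1$-norm.
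\end{abstract}

\section{Introduction}
\label{I}

The problem we study is the following. The error of a greedy algorithm is usually estimated uniformly over all dictionaries. The dictionaries of applications, however, are often compact, smoothly parameterized, or contained in a space of finite dimension. We ask which of these properties improve the rate of convergence of the simplest greedy algorithm.

Let $H$ be a real Hilbert space. By a dictionary we mean a set $\D=-\D$ of unit vectors whose span is dense in $H$. The closed convex hull of $\D$ is denoted by $A_1(\D)$, and its Minkowski functional by $\|\cdot\|_{A_1(\D)}$.

{\bf Pure Greedy Algorithm (PGA).} Put $f_0:=f$. For $m\ge1$ take an element $\ff_m\in\D$ at which $\<f_{m-1},g\>$, $g\in\D$, is maximal (its existence is assumed), and put
$$
f_m:=f_{m-1}-\<f_{m-1},\ff_m\>\ff_m .
$$

The Orthogonal Greedy Algorithm (OGA) selects elements by the same rule, but its residual $f^o_m$ is the component of $f$ orthogonal to all elements selected so far. For $\al\in(0,1]$ define
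$$
\ga_m(\al,\D):=\sup\frac{\|f_m\|}{\|f\|^{1-\al}\|f\|_{A_1(\D)}^{\al}},\qquad
\ga_m(\al,H):=\sup_{\D}\ga_m(\al,\D).
$$
The first supremum is over all $f$ with $0<\|f\|_{A_1(\D)}<\infty$ and all realizations of the PGA. The characteristic $\ga_m(\al,H)$ was introduced by Temlyakov \cite{T23}. He proved that for infinite-dimensional $H$ and $\al\le1/3$ it has the order $m^{-\al/2}$, the same as its analog for the OGA, and he left open what happens between $1/3$ and $0.3796$.

The case $\al=1$ has a long history. DeVore and Temlyakov \cite{DT} proved the bound $m^{-1/6}$ for the PGA and the bound $m^{-1/2}$ for the OGA. The first of these was improved by Konyagin and Temlyakov \cite{KT} and by Sil'nichenko \cite{S}. To state the latter result, put
\be\label{ub}
u(\bt):=\frac{(1+\bt)^2}{\bt(2+\bt)},\qquad \bt>0.
\ee
The derivative of $(2+\bt)\ln u(\bt)$ is $\ln u(\bt)-2/(\bt+\bt^2)<0$. Hence the equation $u(\bt)^{2+\bt}=1+\bt$ has only one root $\bt_*$, which lies in $(1.1,1.2)$. Put
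$$
\al_*:=\frac{\bt_*}{2+\bt_*}=0.365\ldots .
$$
Sil'nichenko proved that $\ga_m(1,H)\le Cm^{-\al_*/2}$. After the lower bounds of Livshitz and Temlyakov \cite{LT} and of Livshitz \cite{L}, Klusowski and Siegel \cite{KS} showed that the exponent $\al_*/2=0.182\ldots$ cannot be increased. Their dictionary is asymptotically orthonormal, and every iteration uses a new dimension. So their example does not apply to compact dictionaries, or to spaces of dimension much smaller than $m$.

For the OGA the effect of compactness is well understood. Siegel and Xu \cite{SX} proved that if the entropy numbers of $A_1(\D)$ are $O(n^{-1/2-s})$, $s>0$, then the error of the OGA is $O(m^{-1/2-s})$; see also Li and Siegel \cite{LS}. We measure compactness by the Kolmogorov widths
$$
d_n(\D):=\inf_{\dim V\le n}\ \sup_{g\in\D}\dist(g,V),
$$
where $V$ runs over linear subspaces. If the widths decay exponentially, then the entropy numbers of $A_1(\D)$ decay faster than any power. Our first result shows that even this assumption does not raise the worst-case exponent of the PGA.

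\begin{Theorem}\label{T1}
Let $\al_*<\al_1\le3/8$. There is an infinitely differentiable map $g$ from the circle to the unit sphere of $\ell_2$ such that $\D:=\{\pm g(x)\}$ is a dictionary with the following properties.

{\rm(i)} $d_n(\D)\le Ce^{-cn}$, and $\|f^o_m\|\le Ce^{-cm}\|f\|_{A_1(\D)}$ for all $f$.

{\rm(ii)} For some linear combination $f$ of two elements of $\D$ the PGA has exactly one realization, and $\|f_m\|\asymp m^{-\al_1/2}$.

{\rm(iii)} $\ga_m(\al,\D)\ge cm^{-\min(\al,\al_1)/2}$ for all $\al\in(0,1]$ and $m\ge1$.
\end{Theorem}

The second result shows that exponential decay of the widths is the borderline. Define the effective dimension
$$
N_m(\D):=\min_{n\ge0}\big(n+m\,d_n(\D)^2\big).
$$

\begin{Theorem}\label{T2}
{\rm(i)} For every dictionary, every $\al\in(0,1]$ and every $m\ge1$,
$$
\ga_m(\al,\D)\le e^{12\al N_m(\D)}\,m^{-\al/2}.
$$

{\rm(ii)} For every $\varkappa>0$ there are $\delta>0$ and $C$ such that $N_m(\D)\le\varkappa\ln m$ implies $\ga_m(1,\D)\le Cm^{-\al_*/2-\delta}$.
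\end{Theorem}

If $d_n(\D)^{1/n}\to0$, then $N_m(\D)=o(\ln m)$, and part (i) gives $\ga_m(\al,\D)\le m^{-\al/2+o(1)}$ for all $\al\le1$. If the widths decay exponentially, then $N_m(\D)=O(\ln m)$, and part (ii) shows that Theorem \ref{T1} fails for $\al_1=\al_*$.

The same methods describe how Temlyakov's characteristic depends on the space $H$.

\begin{Theorem}\label{T3}
For $\al\le\al_*$ we have $\ga_m(\al,H)\asymp m^{-\al/2}$ uniformly over all $H$ with $\dim H\ge2$. For $\al_*<\al\le1$ there is $c=c(\al)>0$ such that
\be\label{two}
c\min(e^d,m)^{c}\le m^{\al/2}\ga_m(\al,\R^d)\le\min(e^d,m)^{12},\qquad d\ge2,\quad m\ge1.
\ee
Moreover, for these $\al$ and any sequence $d=d(m)\ge2$,
\begin{align}
\ga_m(\al,\R^d)=m^{-\al/2+o(1)}\quad&\Longleftrightarrow\quad d/\ln m\to0,\label{ph1}\\
\ga_m(\al,\R^d)=m^{-\al_*/2+o(1)}\quad&\Longleftrightarrow\quad d/\ln m\to\infty.\label{ph2}
\end{align}
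\end{Theorem}

Thus in each fixed dimension the PGA has the order $m^{-\al/2}$ for the whole range $\al\le1$, uniformly over dictionaries. For $\al>\al_*$ the constant is necessarily exponential in $d$. The lower bounds use dictionaries with at most $4d$ elements. We do not determine the exact exponent when $d/\ln m$ has a finite positive limit, or the rate for any particular classical dictionary.

Section \ref{W} contains the proof of Theorem \ref{T2}(i), for a more general algorithm. In Section \ref{P} we prove Sil'nichenko's bound in a form with two norms, and then Theorem \ref{T2}(ii). Section \ref{L} contains the lower bounds. Their proof does not use the constructions of \cite{LT,L,KS}, apart from the idea of adding special elements to the dictionary to make $f$ a two-term combination.

\section{Upper bounds. The Weak Greedy Algorithm with parameter $b$}
\label{W}

Let $t,b\in(0,1]$, and put $r(h):=\sup_{g\in\D}\<h,g\>$. Clearly,
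\be\label{dual}
|\<h,h'\>|\le\|h\|_{A_1(\D)}\,r(h').
\ee

{\bf Weak Greedy Algorithm with parameter $b$ (WGA($t,b$)).} Put $f_0:=f$. For $m\ge1$:

1) take any $\ff_m\in\D$ with $y_m:=\<f_{m-1},\ff_m\>\ge t\,r(f_{m-1})$;

2) put $f_m:=f_{m-1}-by_m\ff_m$.

The PGA is the case $t=b=1$. We write
$$
a_k:=\|f_k\|^2,\quad r_k:=r(f_k),\quad B_0:=\|f\|_{A_1(\D)},\quad B_k:=B_{k-1}+by_k .
$$
The following relations are standard (see \cite{DT} and the proof of Theorem 2.2 in \cite{T23}):
\be\label{basic}
a_{k-1}-a_k=b(2-b)y_k^2,\qquad \|f_k\|_{A_1(\D)}\le B_k,\qquad r_k\ge a_k/B_k,
\ee
\be\label{DT}
a_m\le B_m^2\,\big(1+mb(2-b)t^2\big)^{-1}.
\ee
So only the growth of $B_m$ can prevent the rate $m^{-1/2}$. We show that this growth requires new dimensions.

\begin{Theorem}\label{TW}
For every dictionary and every realization of the {\rm WGA($t,b$)},
$$
\|f_m\|\le\exp\Big(\frac{12N_m(\D)}{(2-b)t}\Big)\big(mb(2-b)t^2\big)^{-1/2}\|f\|_{A_1(\D)}.
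$$
If $\dim H=d$, then the sum of all coefficients of the expansion is at most $\exp\big(12d/((2-b)t)\big)\|f\|_{A_1(\D)}$.
\end{Theorem}

\begin{proof}
Assume $0<B_0<\infty$ and put $\tau:=(2-b)t$. The main step is the following lemma.

\begin{Lemma}\label{trace}
Let $V$ be a finite-dimensional subspace and $\delta_V:=\sup_{g\in\D}\dist(g,V)$. If $k\ge1$ and $f_{k-1}\ne0$, then
$$
\ln\frac{B_k}{B_0}\le\frac4\tau\Big(3\dim V+\delta_V^2\,\frac{B_{k-1}^2}{a_{k-1}}\Big).
$$
\end{Lemma}

\begin{proof}
Put $R_j:=2^{-j}r_0$, and let $n_j$ be the first index $l$ with $r_l\le R_j$. Since $r_0,\dots,r_{k-1}>0$, there is a largest $J$ with $n_J<k$. Redefine $n_{J+1}:=k$, and put
$$
\psi_j:=(R_jB_{n_j})^{-1/2}f_{n_j},\qquad 0\le j\le J.
$$
For $n_j\le l<n_{j+1}$ we have $r_l>R_j/2$. Hence (\ref{basic}) gives
$$
B_{l+1}-B_l=\frac{a_l-a_{l+1}}{(2-b)y_{l+1}}\le\frac{2(a_l-a_{l+1})}{\tau R_j}.
$$
Summation over these $l$ yields $B_{n_{j+1}}\le B_{n_j}(1+2\|\psi_j\|^2/\tau)$. Therefore
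\be\label{tr1}
\ln\frac{B_k}{B_0}\le\frac2\tau\sum_{j=0}^J\|\psi_j\|^2.
\ee

For $i\le j$ inequality (\ref{dual}) gives $|\<f_{n_i},f_{n_j}\>|\le B_{n_i}R_j$, so that
$$
|\<\psi_i,\psi_j\>|\le2^{-(j-i)/2}.
$$
By the Schur test the Gram matrix of the $\psi_j$ has norm at most $3+2\sqrt2<6$. Thus $\sum_j\<\psi_j,h\>^2\le6\|h\|^2$ for all $h$. Summing over an orthonormal basis of $V$, we obtain
\be\label{tr2}
\sum_j\|P_V\psi_j\|^2\le6\dim V,
\ee
where $P_V$ is the orthogonal projection onto $V$. Finally, $\dist(f_l,V)\le\delta_VB_l$ and $R_J\ge r_{n_J}\ge a_{n_J}/B_{n_J}$. Hence
\be\label{tr3}
\sum_j\dist(\psi_j,V)^2\le\delta_V^2\sum_j\frac{B_{n_j}}{R_j}\le2\delta_V^2\frac{B_{n_J}}{R_J}\le2\delta_V^2\frac{B_{k-1}^2}{a_{k-1}}.
\ee
Relations (\ref{tr1})--(\ref{tr3}) prove the lemma.
\end{proof}

Put $M:=mb(2-b)t^2\le m$, and let $k$ be the first index with $a_k\le B_k^2/M$. By (\ref{DT}) we have $k\le m$, so $\|f_m\|\le\|f_k\|\le B_kM^{-1/2}$. If $k=0$, we are done. Otherwise $B_{k-1}^2/a_{k-1}<m$, and Lemma \ref{trace} gives
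$$
\ln(B_k/B_0)\le12(\dim V+m\delta_V^2)/\tau.
$$
It remains to take the infimum over $V$. The second statement follows from Lemma \ref{trace} with $V=H$.
\end{proof}

Theorem \ref{T2}(i) follows from Theorem \ref{TW} and the inequality $\|f_m\|\le\|f\|^{1-\al}\|f_m\|^\al$.

\section{Upper bounds. The Pure Greedy Algorithm}
\label{P}

In this section $t=b=1$, $\bt:=\bt_*$ and $u:=u(\bt_*)$. From (\ref{ub}) and $u^{2+\bt}=1+\bt$ we get
\be\label{uid}
1/\bt-u^{-1-\bt}=u-1,\qquad u>u(1.2)>1.25>\bt.
\ee
The next theorem is Sil'nichenko's bound with the dependence on $\|f\|$ retained. The idea of comparing two residuals comes from \cite{KT,S}. We give a short proof by means of a monotone quantity, which we need afterwards.

\begin{Theorem}\label{TS}
There is an absolute constant $C$ such that $\ga_m(\al_*,H)\le Cm^{-\al_*/2}$.
\end{Theorem}

\begin{proof}
Normalize $B_0=1$. For $B_k\le s<B_{k+1}$ put
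$$
f(s):=f_k,\qquad r(s):=r_k,\qquad a(s):=a_k-r_k(s-B_k).
$$
If $B_\infty:=\sup_kB_k$ is finite, then $f_k\to0$ by (\ref{DT}), and we let all three functions vanish for $s\ge B_\infty$. The function $a$ is continuous and nonincreasing on $[1,\infty)$, and $a'=-r$ outside a countable set.

For $k\le l$ we have $a_k-r_k(B_l-B_k)\le\<f_k,f_l\>$ and $|\<f_k,f_l\>|\le B_kr_l$. Hence, for $1\le s\le s'$,
\be\label{pair}
a(s)-r(s)(s'-s)\le\<f(s),f(s')\>,\qquad|\<f(s),f(s')\>|\le s\,r(s').
\ee
(For $s'\ge B_\infty$ let $l\to\infty$.) The choice $s'=us$ shows that
$$
\Delta(s):=s\,r(us)+(u-1)s\,r(s)-a(s)\ge0.
$$
Define
$$
\Psi(s):=\frac1\bt\,a(s)s^\bt-u^{-1-\bt}\int_s^{us}r(y)y^\bt\,dy .
$$
This function is locally Lipschitz. By (\ref{uid}) and the inequality $\int_s^{us}r\le a(s)$,
\be\label{Psi}
\Psi'(s)=-s^{\bt-1}\Delta(s)\ \text{ a.e.},\qquad
\Big(\frac1\bt-\frac1u\Big)a(s)s^\bt\le\Psi(s)\le a(s)s^\bt .
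\ee
Thus $\Psi$ is nonincreasing, and $a_mB_m^\bt\le Ca_0$. Together with $a_m\le B_m^2/m$ this gives $a_m^{1+\bt/2}\le Ca_0m^{-\bt/2}$, which is the required inequality.
\end{proof}

{\bf Proof of Theorem \ref{T2}(ii).} We keep the above notation. We show that an interval on which $\Psi$ is almost constant requires many dimensions.

Let $N$ be a large number. Until $N$ is fixed, $c$ and $C$ denote positive absolute constants. Call $S\ge N^3$ \emph{flat} if $a(S)>0$ and $\Psi(uS)\ge(1-N^{-3})\Psi(S)$.

\begin{Lemma}\label{flat}
Let $N$ be sufficiently large, and let $\mathcal S$ be a finite set of flat numbers, any two of which differ by a factor of at least $N^4$. Then for every finite-dimensional subspace $V$
$$
cN|\mathcal S|\le\dim V+N^2\delta_V^2\sum_{S\in\mathcal S}\frac{S^2}{a(S)}.
$$
\end{Lemma}

\begin{proof}
All coefficients $y_k$ are at most $\|f\|\le1$. So for $s\le s'\le us$ we have $\|f(s')-f(us)\|_{A_1(\D)}\le us-s'+1$. Combining this with (\ref{dual}) and (\ref{pair}), we get
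\be\label{defect}
0\le\<f(s),f(s')\>-a(s)+r(s)(s'-s)\le\Delta(s)+r(s).
\ee

Fix a flat $S$. For $s\in[1,u]$ put
$$
\tilde f(s):=\frac{f(Ss)}{a(S)^{1/2}},\quad
\tilde a(s):=\frac{a(Ss)}{a(S)},\quad
\tilde r(s):=\frac{S\,r(Ss)}{a(S)},\quad
\tilde\Delta(s):=\frac{\Delta(Ss)}{a(S)} .
$$
Then $\tilde r=-\tilde a'$ and $\int_1^u\tilde r\le1$. Flatness and (\ref{Psi}) give $\int_1^u\tilde\Delta\le N^{-3}$ and $\tilde a\ge c$. From (\ref{pair}) with $s'=s$ and from the definition of $\Delta$ we obtain
$$
c\le\tilde r\le C(1+\tilde\Delta).
$$
In particular, the integral of $\tilde r$ over any subinterval of length $1/N$ is at most $C/N$. By (\ref{defect}), for $1\le s\le s'\le u$,
\be\label{aff}
\big|\<\tilde f(s),\tilde f(s')\>-\tilde a(s)+\tilde r(s)(s'-s)\big|\le E(s),\qquad\int_1^uE\le2N^{-3},
\ee
where $E:=\tilde\Delta+\tilde r/S$.

Fix a nonzero smooth function $\chi$ with compact support in $(0,1)$. For $y\in Y:=[1,u-1/N]$ put
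$$
\chi_y(s):=\chi(N(s-y)),\qquad\psi_{S,y}:=N^{-1/2}\int\chi_y''(s)\tilde f(s)\,ds .
$$
When we compute $\<\psi_{S,y},\psi_{S,y'}\>$ by (\ref{aff}), the term $E$ contributes $O(1/N)$. The main term in (\ref{aff}) is affine in $s'$, and $\chi_{y'}''$ is orthogonal to affine functions. Therefore
\be\label{off}
|\<\psi_{S,y},\psi_{S,y'}\>|\le C/N\qquad\text{for } |y-y'|\ge1/N.
\ee
For $y=y'$ we integrate first over $s'>s$ and then by parts:
\begin{align*}
\|\psi_{S,y}\|^2&=-\frac2N\int\chi_y''\,(\tilde a\chi_y'+\tilde r\chi_y)\,ds+O(1/N)\\
&=N\int\tilde r(s)\,\Xi(N(s-y))\,ds+O(1/N),
\end{align*}
where $\Xi:=-(\chi')^2-2\chi\chi''$. Thus $\|\psi_{S,y}\|\le C$. Note that $\int\Xi=\int(\chi')^2>0$. We integrate the last formula over $y\in Y$. The points $s$ within $1/N$ of the ends of $[1,u]$ contribute $O(1/N)$, and $\tilde r\ge c$ on the rest. Hence, for large $N$,
\be\label{diag}
\int_Y\|\psi_{S,y}\|^2\,dy\ge c .
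\ee

For flat numbers $S<S'$ the second inequality in (\ref{pair}) gives, if $S'\ge uS$,
\be\label{cross}
|\<\psi_{S,y},\psi_{S',y'}\>|\le CN^3\,\frac{S\,a(S')/S'}{(a(S)a(S'))^{1/2}}\le CN^3\frac S{S'}.
\ee
Equip $\mathcal S\times Y$ with the product of the counting measure and $N\,dy$. By (\ref{off}), (\ref{cross}) and the bound $\|\psi_{S,y}\|\le C$, the absolute value of the Gram kernel of the family $\psi_{S,y}$ has row integrals at most $C$. As in (\ref{tr2}), the Schur test gives
$$
\sum_{S\in\mathcal S}N\int_Y\|P_V\psi_{S,y}\|^2\,dy\le C\dim V .
$$
Also $\dist(\psi_{S,y},V)^2\le CN\delta_V^2S^2/a(S)$. Comparison with (\ref{diag}) proves the lemma.
\end{proof}

We may assume that $m$ is large in terms of $\varkappa$. Choose $V$ with $\dim V+m\delta_V^2\le2\varkappa\ln m$. Let $k\le m$ be the first index with $a_k\le B_k^2/m$. If $k=0$ or $B_{k-1}<m^{1/4}$, then $\|f_m\|\le2m^{-1/4}$. This suffices, because $\al_*/2<1/4$.

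Otherwise put $T:=B_{k-1}\ge m^{1/4}$. Then $a(T)>T^2/m\ge m^{-1/2}$. Consider the integer powers $S$ of $u$ in $[m^{1/10},m^{1/5}]$. Their number is of order $\ln m$, and each satisfies $S^2/a(S)\le m^{9/10}$. If at least half of them are flat, we can apply Lemma \ref{flat} with $|\mathcal S|\ge c\ln m/\ln N$. For fixed $N$ and $m\to\infty$ this gives
$$
cN/\ln N\le2\varkappa+o(1).
$$
Fix $N=N(\varkappa)$ so that this inequality fails. Then, for large $m$, at least half of these $S$ are not flat. Since $\Psi$ is nonincreasing, it follows that $\Psi(T)\le m^{-\delta'}\Psi(1)\le m^{-\delta'}$ with $\delta'=\delta'(\varkappa)>0$. So $a_kT^\bt\le Cm^{-\delta'}$. Also $a_k\le B_k^2/m\le4T^2/m$. Hence
$$
a_m^{1+\bt/2}\le a_k^{1+\bt/2}\le Cm^{-\bt/2-\delta'},
$$
which proves the assertion with $\delta=\min\big(\delta'/(2+\bt),\,1/4-\al_*/2\big)$. \qed

\section{Lower bounds}
\label{L}

The lower bounds in Theorems \ref{T1} and \ref{T3} rest on the following construction.

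\begin{Theorem}\label{TC}
Let $\al_*<\al_1\le3/8$. For every real $m_0\ge1$ there are unit vectors $g_1,g_2,\dots$ in a Hilbert space and an element $f$ with the following properties. The constants depend only on $\al_1$.

{\rm(i)} $f=A(g_1+g_2)$, where $0<A\le Cm_0^{(1-\al_1)/2}$.

{\rm(ii)} The PGA for $f$ with respect to $\{\pm g_j\}$ has exactly one realization, and $\|f_m\|\asymp(m_0+m)^{-\al_1/2}$ for $m\ge0$.

{\rm(iii)} The first $m$ iterations use only elements $g_j$ with $j\le C\ln(2+m/m_0)$.

{\rm(iv)} There are a finite-dimensional subspace $W$ and a finite set $\Omega$ of unit vectors in $W$ such that $\dist(g_j,\Omega)\le\min(1/4,Ce^{-cj})$ for all $j$, and $\|P_Wf_m\|\le\frac23r(f_m)$ for all $m$.
\end{Theorem}

We first describe the mechanism. Let $w$ be a unit vector, and let $v\perp w$ be a short vector. When the PGA alternates between two elements close to $w+v$ and $-w+v$, the part $x$ of the residual orthogonal to $w$ moves slowly in the direction $-v$. The coefficients are about $2\<x,v\>$, and one half of each is due to the oscillating $w$-component. Elements orthogonal to $w$ do not receive this contribution. So the algorithm stays with $v$ even if another available direction is almost twice as good. We construct a polygonal path that makes full use of this factor $2$. Each of its edges serves a fixed proportion of all iterations made so far. At each vertex a bounded number of additional elements transfers the oscillation to a new direction $w'\perp w$.

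The first lemma provides the path. Put $\bt:=2\al_1/(1-\al_1)$. Then $\bt_*<\bt\le1.2$ and $\al_1=\bt/(2+\bt)$.

\begin{Lemma}\label{kernel}
There are $\eta>0$ and $G\in C^\infty(0,\infty)$ such that the kernel $s^{-\bt}G(s'/s)$ is symmetric and strictly positive definite on $(0,\infty)$, and
$$
G'(1)=-1,\qquad|G'|\le2-\eta,\qquad G(0+)=G'(0+)=G'(\infty)=0 .
$$
\end{Lemma}

\begin{proof}
We start from a function suggested by the case of equality in (\ref{pair}). For small $\varsigma\ge0$ put
$$
G_0(y):=\begin{cases}1-(\bt-\varsigma)(y-1),&1\le y\le u_0,\\ A_0y^{-1-\bt-\varsigma},&y\ge u_0,\end{cases}
$$
and $G_0(y):=y^{-\bt}G_0(1/y)$ for $0<y<1$. Here $u_0$ and $A_0$ are determined by the requirement that $G_0$ be continuously differentiable at $u_0$. They depend continuously on $\varsigma$. For $\varsigma=0$ we have
$$
u_0=u(\bt),\qquad A_0=\bt\,u(\bt)^{2+\bt}/(1+\bt)<\bt,
$$
because $\bt>\bt_*$.

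On $(1,\infty)$ we have $|G_0'|\le\bt-\varsigma$. On $(0,1/u_0]$ we have $G_0(y)=A_0y^{1+\varsigma}$. On $[1/u_0,1]$,
$$
G_0(y)=(1+\bt-\varsigma)y^{-\bt}-(\bt-\varsigma)y^{-\bt-1}.
$$
This function is concave there if $2\varsigma<\bt$, and $G_0'(1-)=-\varsigma$. So for small $\varsigma>0$ we have $\sup|G_0'|<\bt$ and $G_0(0+)=G_0'(0+)=G_0'(\infty)=0$.

The function $k_0(\sigma):=e^{\bt\sigma/2}G_0(e^\sigma)$ is even, continuous and integrable. We claim that its Fourier transform is positive for small $\varsigma$. Put $\mu:=1+\bt/2+\varsigma$ and $\sigma_0:=\ln u_0$. The distribution $\mu^2k_0-k_0''$ is a finite measure on $[-\sigma_0,\sigma_0]$, and it depends continuously on $\varsigma$ in total variation. For $\varsigma=0$ it consists of the mass $\bt$ at the origin and the density $(1+\bt)^2e^{\bt|\sigma|/2}$. In this case
$$
\sigma_0<\frac{\ln(1+\bt)}{2+\bt}\le\frac{\ln2.2}{3.2}<\frac14,\qquad e^{\bt\sigma_0/2}-1<0.17 .
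$$
Since $\sin y/y\ge-1/4$, the Fourier transform of this measure is at least
$$
\bt-2(1+\bt)^2\sigma_0\,(0.25+0.17)\ge1.1-2.42\cdot0.42>0.08 .
$$
The Fourier transform of $\mu^2k_0-k_0''$ is $(\mu^2+\xi^2)\hat k_0(\xi)$, so the claim follows. Fix such a $\varsigma>0$.

Let $\phi\ge0$ be a smooth even function with small compact support, $\int\phi=1$ and $\hat\phi\ge0$. Put $k:=k_0*\phi$ and
$$
G_1(y):=y^{-\bt/2}k(\ln y)=\int e^{-\bt\sigma/2}G_0(ye^{-\sigma})\phi(\sigma)\,d\sigma .
$$
The function $\hat k$ is nonnegative, and it is positive near the origin. Hence the kernel $s^{-\bt}G_1(s'/s)=(ss')^{-\bt/2}k(\ln s'-\ln s)$ is strictly positive definite. Since $k$ is smooth and even, $G_1'(1)=-\bt G_1(1)/2$. As the support of $\phi$ shrinks, $G_1(1)\to1$ and $\sup|G_1'|\le(1+o(1))\sup|G_0'|$. So $G:=G_1/|G_1'(1)|$ has all the required properties if the support is small enough.
\end{proof}

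The second lemma describes the transfer of the oscillation. Let $w,w'$ be an orthonormal basis of a plane, let $L$ be a large odd integer, and put $\theta:=\pi/(2L)$. Define
$$
z_0:=w,\qquad z_l:=(-1)^l\varrho\,(w\cos l\theta+w'\sin l\theta)\quad(0<l<L),\qquad z_L:=-w',
$$
where $\varrho>1$ is determined by $\|z_0-z_1\|=2$. For $1\le l\le L$ put
$$
c_l:=\|z_{l-1}-z_l\|,\qquad\omega_l:=(z_{l-1}-z_l)/c_l,\qquad\kappa_l:=-\<z_l,\omega_l\>.
$$
Then
\be\label{cl}
\<z_{l-1},\omega_l\>+\kappa_l=c_l .
\ee
We call $-w,z_0,\dots,z_{L-1}$ the \emph{model points}. We call $(w,1)$, $(-w,1)$ and $(\omega_l,\kappa_l)$, $1\le l\le L$, the \emph{model pairs}.

\begin{Lemma}\label{switch}
For large $L$ we have $\varrho\le1+\theta^2$, $2\le c_l\le2+\theta^2$ and $|\kappa_l-1|\le\theta^2$. Let $z$ be a model point and $(\omega,\kappa)$ a model pair. Then
\be\label{sw1}
\<z,\omega\>+\kappa\le2-\theta^2/5,
\ee
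unless $z=\omega=\pm w$ or $(z,\omega)=(z_{l-1},\omega_l)$ for some $l$. In all cases
\be\label{sw2}
\max\big(|\<z,w'\>\<\omega,w\>|,\ |\<z,w\>\<\omega,w'\>|\big)+\kappa\le2-\theta^2/5 .
\ee
\end{Lemma}

\begin{proof}
We omit terms $O(\theta^4)$, which are uniform in $l$. The equation $1+\varrho^2+2\varrho\cos\theta=4$ gives $\varrho=1+\theta^2/4$. We have $c_1=c_L=2$ exactly, and $c_l=2\varrho\cos(\theta/2)=2+\theta^2/4$ for the other $l$. The vector $(-1)^{l-1}\omega_l$ has polar angle $(l-1/2)\theta+O(\theta^3)$. Hence $\kappa_l=1+\theta^2/8$ for $l<L$, and $\kappa_L=1-\theta^2/8$.

Consider the left side of (\ref{sw1}). For $\omega=\pm w$ it is $0$ if $z=-\omega$. If $\omega=\pm w$ and $z=z_n$ with $n\ge1$, it is at most $\varrho\cos\theta+1=2-\theta^2/4$. It is $0$ for $(z,\omega)=(z_l,\omega_l)$, and it is $O(\theta^2)$ for $(z,\omega)=(-w,\omega_1)$. In all remaining nonexceptional cases the angle between the lines spanned by $z$ and $\omega$ is at least $3\theta/2+O(\theta^3)$. Then the left side is at most
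$$
\varrho\cos(3\theta/2)+1+\theta^2/8=2-3\theta^2/4 .
$$

For (\ref{sw2}) note that every model point satisfies $|\<z,w\>|\le1$ and $|\<z,w'\>|\le\varrho\cos\theta=1-\theta^2/4$. By the above formulas, every model pair satisfies $|\<\omega,w\>|+\kappa\le2$ and $|\<\omega,w'\>|+\kappa\le2-\theta^2/4$. So the left side of (\ref{sw2}) is at most $2-\theta^2/4$.
\end{proof}

{\bf Proof of Theorem \ref{TC}.} Fix $G$ and $\eta$ from Lemma \ref{kernel}. Fix an odd $L\ge17$ for which Lemma \ref{switch} holds and
\be\label{Lch}
(1+\theta^2)\max(2-\eta,3/2)\le2-\theta^2/5 .
\ee
Let $\e>0$ be small. In Steps 1--3 the constants in $O(\cdot)$ depend only on $\bt$, $G$ and $L$.

\medskip
{\it Step 1. The path.} For $i\ge0$ put $s_i:=e^{i\e}$ and $p_i:=s_i^{-1-\bt}$. By Lemma \ref{kernel} there are linearly independent vectors $x_i$ in a Hilbert space with
$$
\<x_i,x_j\>=s_i^{-\bt}G(s_j/s_i).
$$
Put
$$
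v_i:=\frac{x_i-x_{i+1}}{s_{i+1}-s_i},\qquad x(s):=x_i-(s-s_i)v_i\quad(s_i\le s\le s_{i+1}).
$$
Thus $x(s)$ is the polygonal path through the points $x_i$. By homogeneity of the kernel, $\nu_i:=\|v_i\|=\nu_0s_i^{-1-\bt/2}$. By the mean value theorem, $\<x_i,v_j\>=-p_iG'(y)$ for some $y\in[s_j/s_i,s_{j+1}/s_i]$.

Let $X_i$ be the convex hull of $x_i,x_{i+1},x_{i+2}$. By Lemma \ref{kernel} there is an integer $K=K(\e)\ge5$ such that for all $i,j$ and all $x\in X_i$
\begin{align}
\<x,v_j\>&=(1+O(\e))p_i&&\text{if }|j-i|\le2,\label{near}\\
|\<x,v_j\>|&\le(2-\eta)p_i&&\text{for all }j,\label{mid}\\
|\<x,v_j\>|&\le p_i/2&&\text{if }|j-i|\ge K-2.\label{far}
\end{align}
From now on we only use indices $i\ge i_0$, where $i_0=i_0(\e)$ is so large that $\nu_i\le\e$ and $p_i\le\e(s_{i+1}-s_i)$.

Add to the space an orthogonal summand $W$ with an orthonormal basis $w_0,\dots,w_{K-1},w_*$, and extend the sequence $w_i$ with period $K$. Denote by $z_{i,l}$ and $\omega_{i,l}$ the vectors $z_l$ and $\omega_l$ constructed for $(w,w')=(w_i,w_{i+1})$. Introduce the auxiliary norm
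$$
\|h\|_*:=\|h\|+\sup_i|\<x_i,h\>|/p_i .
$$
It coincides with $\|\cdot\|$ on $W$. We have $\|v_j\|_*\le3$, and $\|x_j\|_*=O(s_j)$ because $|G(y)|\le2y$. Also $|\<x,h\>|\le p_i\|h\|_*$ for $x\in X_i$. We write $O_*$ for estimates in this norm.

\medskip
{\it Step 2. The residuals and the dictionary.} To \emph{apply} a unit vector $g$ to $h$ means to pass to $h-\<h,g\>g$. We define a sequence of residuals by applying prescribed vectors. In Step 3 we check that these are the greedy choices.

Choose $i_1\ge i_0$ and put $f:=x_{i_1}-p_{i_1}w_{i_1}$. The sequence is divided into phases $i=i_1,i_1+1,\dots$. Phase $i$ starts from a residual
\be\label{start}
x(s)-qw_i,\qquad s_i\le s\le s_i+4Lp_i,\quad q=(1+O(\e))p_i .
\ee

In the first part of the phase we apply alternately $g_i^-$ and $g_i^+$, where
$$
g_i^\pm:=\pm\lambda_iw_i+v_i,\qquad\lambda_i:=(1-\nu_i^2)^{1/2}.
$$
When $g_i^\pm$ is applied to $x(s)\pm qw_i$, the coefficient is $y=\lambda_iq+\<x(s),v_i\>$. The result is orthogonal to $g_i^\pm$. So, as long as $s+y\le s_{i+1}$, it equals
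\be\label{zig}
x\mp\lambda_i^{-1}\<x,v_i\>w_i,\qquad x=x(s+y).
\ee
By (\ref{near}) each of these steps increases $s$ by $(2+O(\e))p_i$. Call a residual (\ref{zig}) \emph{positive} if its coefficient at $w_i$ is positive. We stop at the first positive residual
$$
h_0=x(\sigma_0)+qw_i,\qquad q=\lambda_i^{-1}\<x(\sigma_0),v_i\>=(1+O(\e))p_i,
$$
for which $\sigma_0\ge s_{i+1}-8p_i$. Then $\sigma_0\le s_{i+1}-3p_i$. Let $x^*$ be the point of the path corresponding to the residual immediately before $h_0$.

In the second part we apply $L$ vectors $g_{i,1},\dots,g_{i,L}$. The first of them has to overtake $g_i^+$ exactly at $h_0$. Let $\xi$ be a positive multiple of the component of $x_i$ orthogonal to $v_i$, with $\|\xi\|_*\le\nu_i$. This component is nonzero by linear independence. On the edge $[x_i,x_{i+1}]$ the product $\<x,\xi\>$ has a constant value $\zeta\in(0,\nu_ip_i]$. For $\kappa\in[0,2]$ consider the unit vector
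$$
g_{i,1}:=(1-\kappa^2\nu_i^2-\|\xi\|^2)^{1/2}\omega_{i,1}+\kappa v_i+\xi .
$$
For every positive residual $h$ of the form (\ref{zig}) we have
\be\label{trig}
\<h,g_i^+\>=2\<x,v_i\>,\qquad\<h,g_{i,1}-g_i^+\>=\zeta-Q(\kappa)\<x,v_i\>.
\ee
Here $Q$ is continuous and does not depend on $x$. By (\ref{cl}) with $l=1$, we have $Q(\kappa)=\kappa_1-\kappa+O(\nu_i^2)$. So we can choose $\kappa=\kappa_1+O(\nu_i)$ with $Q(\kappa)=\zeta/\<x^*,v_i\>$. The product $\<x(s),v_i\>$ strictly decreases along the edge. Therefore
\be\label{cmp}
\<h_0,g_{i,1}\>>\<h_0,g_i^+\>,\qquad\<h,g_{i,1}\><\<h,g_i^+\>
\ee
for all earlier positive residuals $h$ of this phase.

Apply $g_{i,1}$ to $h_0$. By (\ref{trig}) the coefficient is $y=2q+O(\nu_ip_i)$. Put $\sigma_1:=\sigma_0+\kappa y$, and note that $\sigma_1<s_{i+1}$. Since $w_i-2\omega_{i,1}=z_{i,1}$, the result is
$$
h_1=x(\sigma_1)+qz_{i,1}+O_*(\nu_ip_i).
$$
For $l=2,\dots,L$ we put
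$$
h_l:=x(\sigma_l)+qz_{i,l},
$$
where $\sigma_l-\sigma_{l-1}\in[p_i,3p_i]$ is to be chosen. For small $\e$ all these points of the path lie in $X_i$. We have
\be\label{diff}
h_{l-1}-h_l=(\sigma_l-\sigma_{l-1})v+qc_l\omega_{i,l}+O_*(\nu_ip_i),
\ee
where $v$ is a convex combination of $v_i$ and $v_{i+1}$. By (\ref{near}),
$$
\<h_l,h_{l-1}-h_l\>=p_i(\sigma_l-\sigma_{l-1})-p_i^2c_l\kappa_l+O(\e p_i^2).
$$
The left side is continuous in $\sigma_l$. Hence it vanishes for some $\sigma_l$ with
$$
\sigma_l-\sigma_{l-1}=(c_l\kappa_l+O(\e))p_i .
$$
Take this value, and put $g_{i,l}:=(h_{l-1}-h_l)/\|h_{l-1}-h_l\|$. Applying $g_{i,l}$ to $h_{l-1}$ then gives exactly $h_l$.

Each of the $L$ steps increases the parameter by an amount between $p_i$ and $3p_i$. So $h_L=x(\sigma_L)-qw_{i+1}$ has the form (\ref{start}) with $i+1$ in place of $i$, and it starts the next phase. The errors do not accumulate, since $q$ is determined anew in each phase by (\ref{zig}).

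We call $g_i^\pm,g_{i,1},\dots,g_{i,L}$ the \emph{group} $i$. Finally, put
$$
\bar f:=\e f/\|f\|_*,\qquad g_{1}:=\bar f+(1-\|\bar f\|^2)^{1/2}w_*,\qquad g_{2}:=\bar f-(1-\|\bar f\|^2)^{1/2}w_* .
$$
Let $g_3,g_4,\dots$ be the elements of the groups $i_1,i_1+1,\dots$, listed in this order.

\medskip
{\it Step 3. The choices are greedy.} A residual to which a vector is applied in phase $i$ has the form
$$
h=x+p_iz+O(\e p_i),\qquad x\in X_i,
$$
where $z$ is a model point for $(w_i,w_{i+1})$. By the definitions and (\ref{diff}), an element of group $j$ has the form
\be\label{atom}
g=\omega+\kappa v+O_*(\e),\qquad\text{and also}\qquad\|g-\omega\|=O(\nu_j).
\ee
Here $(\omega,\kappa)$ is the corresponding model pair for $(w_j,w_{j+1})$, and $v$ is a convex combination of $v_j$ and $v_{j+1}$. Therefore
\be\label{corr}
\<h,g\>/p_i=\<z,\omega\>+\kappa\<x,v\>/p_i+O(\e).
\ee

If $|j-i|\ge K-1$, then by (\ref{far}) the absolute value of (\ref{corr}) is at most $\frac32(1+\theta^2)+O(\e)$.

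If $2\le|j-i|\le K-2$, then $z\perp\omega$. By (\ref{mid}) the absolute value of (\ref{corr}) is at most $(2-\eta)(1+\theta^2)+O(\e)$.

If $|j-i|\le1$, then by (\ref{near}) the quantity (\ref{corr}) equals $\<z,\omega\>+\kappa+O(\e)$, which is greater than $-1$. For $j=i+1$ we have $\<z,\omega\>=\<z,w_{i+1}\>\<\omega,w_j\>$. For $j=i-1$ we have $\<z,\omega\>=\<z,w_i\>\<\omega,w_{j+1}\>$. In these two cases (\ref{sw2}) applies. For $j=i$ we use (\ref{sw1}).

Finally, $\<h,g_1\>$ and $\<h,g_2\>$ are $O(\e p_i)$, because $h\perp w_*$.

In view of (\ref{Lch}), we have shown that
$$
|\<h,g\>|\le\big(2-\theta^2/5+O(\e)\big)p_i
$$
for all $g\in\{g_1,g_2,\dots\}$, apart from the elements of group $i$ that correspond to the exceptional cases in (\ref{sw1}). For those, (\ref{cl}) gives $\<h,g\>\ge(2-O(\e))p_i$. We now fix $\e$ so small that the latter bound exceeds the former. If $z\ne w_i$, there is one exceptional element, and it is the one we applied. If $z=w_i$, there are two, $g_i^+$ and $g_{i,1}$. Then $h$ is a positive residual, and by (\ref{cmp}) we applied the strictly better one. Thus our sequence is the only realization of the PGA.

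\medskip
{\it Step 4. The estimates.} From here on the constants may depend on $\e$. Choose $i_1\ge i_0$ with $s_{i_1}^{2+\bt}\asymp m_0$. Then $\|f\|_*\le Cs_{i_1}\le Cm_0^{(1-\al_1)/2}$, which gives (i).

The number of iterations in phase $i$ is of order $(s_{i+1}-s_i)/p_i\asymp s_i^{2+\bt}$. So if $f_m$ belongs to phase $i$, then
$$
s_i^{2+\bt}\asymp m_0+m,\qquad\|f_m\|\asymp s_i^{-\bt/2}\asymp(m_0+m)^{-\al_1/2}.
$$
In particular $i-i_1\le C\ln(2+m/m_0)$. This proves (ii) and (iii).

Let $\Omega$ consist of $\pm w_*$ and of all $\pm w_j$ and $\omega_{j,l}$. It is finite by periodicity. The first assertion in (iv) follows from (\ref{atom}), because $\nu_j\le\e$ and $\nu_j$ decays geometrically. The second follows from the bounds $\|P_Wh\|\le(1+\theta^2+O(\e))p_i$ and $r(h)\ge(2-O(\e))p_i$ of Step 3. \qed

\medskip
{\bf Proof of Theorem \ref{T1}.} Use Theorem \ref{TC} with $m_0=1$. Assign to each $g_j$ a nearest point $\omega(j)\in\Omega$. Let $\chi_j$ be smooth functions with values in $[0,1]$ and maximum $1$, obtained by rescaling one function so that $\chi_j$ has compact support in $(1/(j+1),1/j)$. For $\omega\in\Omega$ consider the loop obtained by normalizing
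$$
\omega+\sum_{j:\ \omega(j)=\omega}\chi_j(x)(g_j-\omega),\qquad0\le x\le1 .
$$
Each derivative of $\chi_j$ grows polynomially in $j$, while $\|g_j-\omega(j)\|$ decays exponentially. So the loop is infinitely differentiable, and all its derivatives vanish at the ends. Join these finitely many loops into one closed smooth curve $g$ by arcs in the unit sphere of $W$, parameterized to be constant near their ends. Let $\D:=\{\pm g(x)\}$, and let $H$ be its closed span.

The new elements are never selected. Indeed, let $r_m:=\sup_j|\<f_m,g_j\>|$. A unit vector $\omega\in W$ satisfies $|\<f_m,\omega\>|\le\frac23r_m$. For $h=(1-\lambda)g_j+\lambda\omega(j)$, $0<\lambda\le1$, we have
$$
|\<f_m,h\>|\le(1-\lambda/3)r_m,\qquad\|h\|\ge1-\lambda/4 .
$$
This proves (ii). The space $H$ is separable, and it is infinite-dimensional by (ii) and Theorem \ref{TW}. So we may identify it with $\ell_2$.

Part (iii) for $\al\ge\al_1$ follows from (ii). Next, $\sum_{n<k\le2n}y_k\le n^{1/2}\|f_n\|$, so that $\|f_m\|_{A_1(\D)}\le B_m\le Cm^{(1-\al_1)/2}$. Taking $f_m$ as the initial element and making $m$ iterations, we get $\ga_m(\al,\D)\ge cm^{-\al/2}$. This completes the proof of (iii).

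The subspace $W+\operatorname{span}(g_1,\dots,g_n)$ approximates $\D$ within $Ce^{-cn}$, which gives the bound for the widths. For the OGA we use a known volume argument (compare \cite{DPW,LS}). Suppose that $f^o_{2n}\ne0$. Let $\ff_1,\dots,\ff_{2n}$ be the selected elements, and let $\delta_k$ be the distance from $\ff_k$ to the span of the previous ones. Then
$$
\|f^o_{k-1}\|^2=\<f^o_{k-1},f\>\le\|f\|_{A_1(\D)}\<f^o_{k-1},\ff_k\>\le\|f\|_{A_1(\D)}\|f^o_{k-1}\|\,\delta_k .
$$
The product $\delta_1\cdots\delta_{2n}$ equals the product of the singular values of the operator with columns $\ff_1,\dots,\ff_{2n}$. All of them are at most $(2n)^{1/2}$, and the last $n$ are at most $(2n)^{1/2}d_n(\D)$. Hence
$$
\|f^o_{2n}\|\le\big(2n\,d_n(\D)\big)^{1/2}\|f\|_{A_1(\D)},
$$
and (i) follows. \qed

\medskip
{\bf Proof of Theorem \ref{T3}.} An example in a subspace extends to the whole space: we add to the dictionary an orthonormal basis of the complement, with both signs.

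In $\R^2$ take the dictionary consisting of the four vectors $(\pm\cos\delta,\pm\sin\delta)$, where $\delta:=m^{-1/2}/2$, and let $f:=(\sin\delta,\cos\delta)$. Then $\|f\|_{A_1(\D)}=\cot\delta$ and $\|f_m\|=(\cos2\delta)^m\ge1/2$. So
\be\label{plane}
\ga_m(\al,H)\ge\tfrac14m^{-\al/2}\qquad\text{if }\dim H\ge2 .
\ee
Together with Theorem \ref{TS} and $\|f_m\|\le\|f\|$, this proves the statement for $\al\le\al_*$.

Let $\al>\al_*$. The upper bound in (\ref{two}) follows from Theorem \ref{T2}(i), since $N_m(\D)\le d$, and from the trivial bound $\ga_m\le1$. For the lower bound take $\al_1\in(\al_*,\min(\al,3/8))$. Use Theorem \ref{TC} with $m_0:=\max(1,me^{-c_1d})$, where $c_1=c_1(\al_1)>0$ is small. If $d$ exceeds a constant depending on $\al_1$, then the representation of $f$ and the first $m$ iterations involve only $g_1,\dots,g_d$. We discard the other elements and obtain
\be\label{low}
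\ga_m(\al,\R^d)\ge c\,m^{-\al_1/2}m_0^{(\al_1-\al)/2}=c\,m^{-\al/2}\min(e^{c_1d},m)^{(\al-\al_1)/2}.
\ee
For the remaining $d\ge2$ the same bound follows from (\ref{plane}). This proves (\ref{two}), and (\ref{two}) implies (\ref{ph1}).

If $d/\ln m\to\infty$, then (\ref{low}) gives $\ga_m(\al,\R^d)\ge cm^{-\al_1/2}$ for large $m$, and $\al_1$ can be taken arbitrarily close to $\al_*$. On the other hand, $\ga_m(\al,\R^d)\le\ga_m(\al_*,\R^d)\le Cm^{-\al_*/2}$.

Conversely, suppose that $d\le\varkappa\ln m$ for infinitely many $m$. Write $\al=(1-\lambda)\al_*+\lambda$ with $0<\lambda\le1$. For these $m$, Theorems \ref{TS} and \ref{T2}(ii) give
$$
\ga_m(\al,\R^d)\le\ga_m(\al_*,\R^d)^{1-\lambda}\,\ga_m(1,\R^d)^{\lambda}\le Cm^{-\al_*/2-\lambda\delta}.
$$
This proves (\ref{ph2}). \qed

\end{document}
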